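# Rollover Adoption among Many Operators Is Computationally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gao and Huang use thresholds on cost and quality of service (QoS) to describe which of two mobile network operators (MNOs) offer rollover data before competing in prices. They leave open larger markets and sequential adoption. We show that neither extension can be solved efficiently unless P = NP. Fix a rational rollover gain, a cost-QoS ratio shared by all MNOs, and a valuation density that is continuous, positive and log-concave from that ratio up to the maximum valuation. A market is then just a list of $N$ QoS values. With simultaneous adoption, it is NP-hard to distinguish markets that have a pure equilibrium from markets in which, at every pure profile, some MNO can multiply its profit by more than $2^N$. With sequential adoption in a given order, predicting the choice of the MNO with the third-highest QoS is PSPACE-hard. For uniform valuations and no quality ties, we give an algorithm that either finds a multiplicatively approximate equilibrium or reports that no exact one exists. Its exponent is $O(\sqrt N)$, which is optimal up to a logarithmic factor under the Exponential Time Hypothesis.

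## 1 Introduction

### 1.1 Background and Motivation

A rollover plan lets a subscriber carry unused data into the next month. A monopolist always gains by offering it [2]. Wang, Gao and Huang [1] showed that a duopolist may not, because rollover can make its service too similar to its rival's. They solve the adoption game by inspecting a two-by-two profit table, and they express the answer through thresholds on cost and QoS.

Their paper names oligopoly and sequential adoption as future work. Its Appendix A derives market shares and profits for $N$ coexisting MNOs, but not the adoption equilibrium. One might expect a simple answer: the MNOs lie on a single quality scale, and rollover multiplies each one's quality by the same factor. This leads to two questions.

**Question 1.** *Does the duopoly classification extend to an efficiently computable rule for $N$ MNOs? If not, how much faster can we be than inspecting all $2^N$ profiles?*

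**Question 2.** *Does sequential adoption, where an equilibrium always exists, make the outcome easier to predict?*

### 1.2 Solutions and Contributions

We use the model of [1] with a common cost-QoS ratio, a positive log-concave valuation density and no quality ties (Assumptions 1 and 2).

- *Profit Estimate:* Up to a factor that depends only on $N$ and the density, each equilibrium profit is an explicit product of quality gaps. Two MNOs of nearly equal quality depress the profits of all MNOs below them (Theorem 1). Rollover lets an MNO jump over such a pair, and we use these jumps to carry out computations (Theorem 2).
- *Simultaneous Adoption:* Deciding whether a pure equilibrium exists is NP-hard, even with an approximation gap of $2^N$. For uniform valuations it is NP-complete (Theorem 3).
- *Sequential Adoption:* When the order of moves is part of the input, predicting the choice of the MNO with the third-highest QoS is PSPACE-hard. That MNO serves a constant share of the users in the hard instances (Theorem 4).
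- *A Nearly Matching Algorithm:* For uniform valuations and input length $\ell$, time $(\ell/\delta)^{O(\sqrt N)}$ suffices to find a $(1+\delta)$-equilibrium or to rule out an exact one (Theorem 5). Time $2^{o(\sqrt N)}\ell^{O(1)}$ does not suffice unless the Exponential Time Hypothesis (ETH) fails.

These are worst-case results. The hard markets contain many MNOs, some exponentially close QoS values, and low-ranked MNOs with exponentially small profits. All our approximations are multiplicative.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 analyze the game backwards, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Literature

The closest work is [1]. Wang and Duan [3] study when competing providers launch rollover plans, with prices held fixed. Neither paper considers computational complexity.

After a change of variables, the model is one of vertical differentiation, as in Mussa and Rosen [4], Shaked and Sutton [5], and Choi and Shin [6]. The motive to keep away from a rival's quality goes back to [5]. Our existence proof for prices follows Caplin and Nalebuff [7]. Belleflamme and Forlin [8] study a binary quality choice by many symmetric firms that compete in quantities, and obtain a unique division into two segments.

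Pure equilibrium existence is NP-complete for graphical games [9]. Subgame perfect outcomes are PSPACE-hard to compute in sequential scheduling and congestion games [10]. In pricing, Caragiannis *et al.* [11] study buyers with vendor-specific valuations, and Hajiaghayi and Shin [12] prove PPAD-completeness for Bertrand networks. In these models an instance specifies who interacts with whom. Here the demand side is fixed and each firm is a single number.

Our reductions borrow two familiar ideas: a matching-pennies gadget that is activated by a violated constraint, and edge orientations under vertex capacities, as in Hearn and Demaine [13]. Daskalakis and Papadimitriou [14] used treewidth to compute pure equilibria of graphical games. In our game every profit depends on every action, so a sparse graph must first be constructed.

**Table 1. Comparison with earlier work.**

| Literature | Quality choice, then prices | Many firms | Complexity bounds |
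|---|---|---|---|
| [1], [6] | ✓ | shares and profits in [1] | × |
| [3], [8] | × | ✓ | × |
| [11], [12] | × | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ |

## 3 System Model

In Stage I, each MNO-$n$ chooses the traditional or the rollover mechanism, $\kappa_n\in\{\mathtt T,\mathtt R\}$. We say that it *stays* or *adopts*. The MNOs set prices simultaneously in Stage II, and users subscribe in Stage III.

### 3.1 Users' Payoffs

A user's valuation $\theta$ has density $h$ on $[0,\theta_{\max}]$. MNO-$n$ has QoS $\rho_n>0$, and its subscribers consume $V_{\kappa_n}$ units of data in expectation. The *rollover gain* is $\gamma=V_{\mathtt R}/V_{\mathtt T}>1$.

As shown in [1], the subscription and overage fees matter only through a threshold type $\sigma_n$. A subscriber's payoff is $\rho_nV_{\kappa_n}(\theta-\sigma_n)$. Each user takes the best offer, or takes none and receives zero.

### 3.2 MNOs' Profits

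Let $\psi_n$ be MNO-$n$'s unit cost divided by its QoS. The MNO chooses $\sigma_n\in[\psi_n,\theta_{\max}]$ and earns $\rho_nV_{\kappa_n}(\sigma_n-\psi_n)$ per subscriber.

**Assumption 1.** All $\psi_n$ equal one value $\psi\in[0,\theta_{\max})$. The density $h$ is continuous, positive and log-concave on $[\psi,\theta_{\max}]$. The gain $\gamma$ is rational.

**Assumption 2.** The $2N$ numbers $\rho_n$ and $\gamma\rho_n$ are rational and distinct.

Both assumptions hold throughout, and $h,\psi,\gamma$ are fixed. Assumption 1 covers uniform valuations with zero costs. For $\psi>0$ it also covers the gamma density used in [1], truncated at $\theta_{\max}$. Lower bounds under these assumptions apply to the full model, which contains this case.

A *market* is a list $(\rho_1,\dots,\rho_N)$. Its bit length is $\ell$, and its *span* is $K=1+\log_\gamma(\rho_{\max}/\rho_{\min})$.

### 3.3 Normalization

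Users with $\theta<\psi$ never subscribe, so market shares will refer to the remaining users. For them, put $x=(\theta-\psi)/(\theta_{\max}-\psi)$. Let $f$ be the probability density of $x$ on $[0,1]$, and fix an integer $\lambda\ge\max f/\min f$. Then $1/\lambda\le f\le\lambda$.

The *quality* $q_n$ is $\rho_n$ if MNO-$n$ stays and $\gamma\rho_n$ if it adopts. Its *markup* is
$$p_n=q_n\frac{\sigma_n-\psi}{\theta_{\max}-\psi}\in[0,q_n].$$
Up to common positive factors, a subscriber receives $q_nx-p_n$ and the MNO earns $W_n=p_nD_n$, where $D_n$ is its market share.

## 4 User Subscription and Pricing in Stages III and II

Fix the mechanisms and relabel the MNOs so that $q_1>\dots>q_N$. Put $q_{N+1}=p_{N+1}=0$, $g_0=\infty$ and $t_0=1$. For $1\le i\le N$, define
$$g_i=q_i-q_{i+1},\qquad m_i=\min\{g_{i-1},g_i\},\qquad t_i=\frac{p_i-p_{i+1}}{g_i}.$$
Appendix A proves the three results of this section.

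**Lemma 1 (Market Partition).** *A pure price equilibrium exists. In every such equilibrium, all profits are positive, $1>t_1>\dots>t_N>0$, MNO-$i$ serves $[t_i,t_{i-1}]$, and*
$$D_i=p_i\left(\frac{f(t_{i-1})}{g_{i-1}}+\frac{f(t_i)}{g_i}\right).\tag{1}$$

**Theorem 1 (Profit Estimate).** *Let $C=36\lambda^4$. In every pure price equilibrium,*
$$C^{-N}\le\frac{W_i}{m_i\prod_{j<i}(m_j/g_j)^2}\le C^N,\qquad D_i\ge C^{-i/2}\prod_{j<i}\frac{m_j}{g_j}.$$

Suppose that one gap between MNOs has order $\varepsilon$ and all other gaps have order one. Theorem 1 gives three levels of profit:

- The MNOs above the close pair earn order $1$.
- The two MNOs in the pair earn order $\varepsilon$.
- Every MNO below the pair earns order $\varepsilon^2$, however far below it lies.

For uniform valuations there is also an exact formula, and it involves no subtraction.

**Lemma 2 (Uniform Valuations).** *Let $f\equiv1$ and $A(g)=\begin{pmatrix}2&g\\3/g&2\end{pmatrix}$. The pure price equilibrium is unique, with*
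$$p_i=\frac{[A(g_i)\cdots A(g_N)]_{12}}{[A(g_1)\cdots A(g_N)]_{22}},\qquad W_i=p_i^2\left(\frac1{g_{i-1}}+\frac1{g_i}\right).\tag{2}$$

## 5 MNOs' Data Mechanism Selection in Stage I

A *price selection* assigns a pure price equilibrium to every mechanism profile $\boldsymbol\kappa$. It determines the profits $W_n(\boldsymbol\kappa)$.

**Game 1 (Simultaneous Adoption).**
- Players: the $N$ MNOs.
- Strategies: $\kappa_n\in\{\mathtt T,\mathtt R\}$, chosen simultaneously.
- Payoffs: $W_n(\boldsymbol\kappa)$.

**Game 2 (Sequential Adoption).** The players and payoffs are the same, but the MNOs choose one at a time in a given order and observe all earlier choices.

An *$\alpha$-equilibrium* of Game 1 is a pure profile at which no MNO can multiply its profit by more than $\alpha$ by switching. For Game 2 we use pure subgame perfect equilibrium (SPE).

### 5.1 Ladder Games

We first describe a combinatorial game that markets can simulate. A *site* is a pair $u=(k,c)$, with layer $k\in\{0,\dots,K_0\}$ and column $c\in\{1,\dots,M\}$. Sites are ordered by layer and then by column. Write $u^+=(k+1,c)$.

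**Definition 1 (Ladder Game).** Each column $c$ contains one *ladder*: the sites $(k,c)$ with $k_c^-\le k\le k_c^+$, where $1\le k_c^-\le k_c^+<K_0$.

- Each ladder site $v$ has a positive integer weight $w_v$. The bottom and top are *end sites*, and the other sites are *interior*.
- One immobile *post* stands at the bottom and another at the top.
- Each ladder site $u$ other than the top is the *home* of one player. The player occupies $u$ if it stays and its *target* $u^+$ if it adopts.
- A site is *crowded* if it has two occupants. Its *load* $z_v$ is then $w_v$, and is otherwise $0$.
- A player occupying $v$ has *loss* $z_v+2\sum_{v'>v}z_{v'}$, which it minimizes.

A one-site ladder has two posts and is always crowded. We call it a *marker*.

The *window* of the player with home $u$ is the set of sites strictly between $u$ and $u^+$. Let $S$ be the total load in the window and let $Z=2\sum_{v>u^+}z_v$. Then
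$$L(\text{stay})=z_u+2S+Z,\qquad L(\text{adopt})=z_{u^+}+Z,\tag{3}$$
where each expression is evaluated at the resulting profile. We call $L-Z$ the *local loss*.

**Theorem 2 (Simulation).** *Given a ladder game and an integer $\alpha\ge1$, one can construct a market of span $O(K_0)$ with one MNO per player and $4M$ auxiliary MNOs. The time needed is polynomial in $M$, $K_0$, the largest weight and $\log\alpha$. Under every price selection:*

1. *Every $\alpha$-equilibrium of Game 1 restricts to a pure equilibrium of the ladder game.*
2. *Every strict pure equilibrium of the ladder game extends to a strict pure equilibrium of Game 1.*
3. *Suppose the auxiliary MNOs move first, in an order given by the construction, and the players follow in any fixed order. Then every SPE outcome of Game 2 restricts to an SPE outcome of the ladder game played in that order.*

The proof is in Appendix B.

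For an example, take two ladders on layers 1 and 2, each with bottom weight 1 and top weight 2. Table 2 shows that one of the two players wants to switch at every profile. For each $\alpha$, Theorem 2 therefore gives a market of ten MNOs with no $\alpha$-equilibrium.

**Table 2. Losses of the players in columns 1 and 2.**

| | Player 2 stays | Player 2 adopts |
|---|---|---|
| Player 1 stays | 3, 1 | 5, 2 |
| Player 1 adopts | 2, 5 | 6, 2 |

### 5.2 Simultaneous Adoption

**Theorem 3.** *Fix any $h,\psi,\gamma$ satisfying Assumption 1. It is NP-hard to distinguish the following two kinds of market:*

1. *Game 1 has a strict pure equilibrium under every price selection.*
2. *Game 1 has no $2^N$-equilibrium under any price selection.*

*Under ETH, they cannot be distinguished in time $2^{o(\sqrt N+K)}\ell^{O(1)}$. For uniform valuations, deciding whether Game 1 has a pure equilibrium is NP-complete.*

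The proof is in Appendix C. Unless P = NP, no system of thresholds that can be evaluated in polynomial time extends Theorem 4 of [1] to $N$ MNOs. This holds even with zero costs and uniform valuations.

### 5.3 Sequential Adoption

**Theorem 4.** *Fix any $h,\psi,\gamma$ satisfying Assumption 1. Given a market and an order of moves, it is PSPACE-hard to decide whether the MNO with the third-highest QoS adopts in Game 2. This holds even on instances where all SPEs, under all price selections, agree on its choice and give it a market share of at least $(6\lambda^2)^{-3}$.*

*For uniform valuations, with indifferent MNOs adopting, the problem is PSPACE-complete.*

The proof is in Appendix D. Although small MNOs carry out the computation, its result determines the choice of a large one.

### 5.4 A Nearly Matching Algorithm

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, valuations are uniform, and $0<\delta\le1$. In time*
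$$(\ell/\delta)^{O(\min\{\sqrt N,\,K\})},$$
*one can either find a $(1+\delta)$-equilibrium of Game 1 or correctly report that Game 1 has no pure equilibrium.*

The proof is in Appendix E. Together with Theorem 3, it has two consequences.

- With $\delta=1$, the algorithm distinguishes the two kinds of market in Theorem 3. The hard instances have $\ell=N^{O(1)}$, so it takes time $2^{O(\sqrt N\log N)}$ on them. ETH excludes $2^{o(\sqrt N)}$.
- For bounded span, the algorithm runs in polynomial time. Under ETH, an exponential dependence on the span is unavoidable.

## 6 Conclusions and Future Work

With many MNOs, the wish to avoid a rival's quality can encode Boolean formulas in a list of QoS values. Simultaneous adoption is therefore NP-hard to analyze, and sequential adoption in a given order is PSPACE-hard. For uniform valuations and a common cost-QoS ratio, we determined the exponent of the approximate problem up to a logarithmic factor, assuming ETH.

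We have not settled the complexity of mixed equilibria or additive approximations. It is also open whether sequential adoption remains hard when MNOs move in decreasing order of QoS, and whether Theorem 5 extends to unequal cost-QoS ratios.

## Appendix A: Pricing Competition

**Proof of Lemma 1.** Fix the rivals' markups. The pairs $(x,p_i)$ satisfying
$$q_ix-p_i\ge\max\Big\{0,\max_{j\ne i}(q_jx-p_j)\Big\}$$
form a convex set. Marginals of log-concave functions are log-concave [15], so $D_i$ and $p_iD_i$ are log-concave in $p_i$. Profits are jointly continuous because the qualities are distinct and positive. A game on compact intervals with continuous payoffs, each quasi-concave in its owner's action, has a pure equilibrium [16].

Consider any pure equilibrium, and suppose inductively that $p_j>0$ for all $j<i$. Choose $x_0\in(0,1]$ with $q_jx_0<p_j$ for those $j$. At the markup $g_ix_0/2$, MNO-$i$ offers every $x\in(x_0/2,x_0)$ a payoff greater than $q_{i+1}x$. This beats every other option. Its equilibrium profit is therefore positive, and so are $p_i$ and $D_i$.

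All $N$ payoff lines and the zero line thus appear on the upper envelope, in order of slope. This gives the stated partition. Each markup is interior, and (1) is its first-order condition. ∎

**Proof of Theorem 1.** By (1) and the mean value theorem, both $D_i$ and $t_{i-1}-t_i$ lie between $p_i/(\lambda m_i)$ and $2\lambda p_i/m_i$. Also $0<t_i\le p_i/g_i\le p_i/m_i$. Hence
$$\frac{m_it_{i-1}}{3\lambda}\le p_i\le\lambda m_it_{i-1},\qquad \frac{t_{i-1}}{3\lambda^2}\le D_i\le2\lambda^2t_{i-1}.\tag{4}$$

In particular $p_{i+1}\le\lambda g_it_i$, which also holds for $i=N$. Since $p_i=g_it_i+p_{i+1}$, we have $g_it_i\le p_i\le2\lambda g_it_i$. Combining this with (4) gives
$$\frac1{6\lambda^2}\cdot\frac{m_i}{g_i}\le\frac{t_i}{t_{i-1}}\le\lambda\,\frac{m_i}{g_i}.\tag{5}$$

By (4), $W_i/(m_it_{i-1}^2)$ lies in $[1/(9\lambda^3),\,2\lambda^3]$. Multiplying (5) over the indices below $i$, starting from $t_0=1$, proves both claims. ∎

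**Proof of Lemma 2.** Put $a_i=t_i+p_i/g_i$ for $i\le N$, and $a_{N+1}=t_N$. For $f\equiv1$, equation (1) gives $a_1=1$ and $t_i=a_{i+1}+p_{i+1}/g_i$. Therefore
$$p_i=2p_{i+1}+g_ia_{i+1},\qquad a_i=3p_{i+1}/g_i+2a_{i+1}.$$
Thus $(p_i,a_i)^\top=A(g_i)\cdots A(g_N)(0,t_N)^\top$, and $a_1=1$ determines $t_N$. The profit formula follows from (1). ∎

## Appendix B: Proof of Theorem 2

**Construction.** Put $\Omega=1+2\sum_vw_v$, where $w_v=0$ off the ladders. In each column $c$, add two pairs of auxiliary MNOs, called *twins*. One pair has home $(k_c^--1,c)$ and the other has home $(k_c^+,c)$. This determines $N$. Set
$$\eta=\frac{\gamma-1}{M+1},\qquad B=2\gamma^{K_0+1}+\frac2\eta.$$
Let $\varepsilon$ be the largest power of $1/2$ such that
$$\varepsilon<\alpha^{-1}(CB^4)^{-2N},\qquad (K_0+1)\varepsilon\le\eta/2.$$

An MNO with home $(k,c)$ receives the QoS
$$\rho=\gamma^k(1+c\eta+y),\qquad y=\sum_{l=k_c^-}^{k}\varepsilon^{w_{(l,c)}}.$$
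For one twin in each pair, add $\varepsilon^\Omega$ to the offset $y$. All offsets lie in $[0,\eta/2]$. Adoption moves an MNO from $u$ to $u^+$ and preserves its offset.

Higher sites carry higher qualities, and Assumption 2 holds. The bit length is polynomial and the span is $O(K_0)$.

**Profits and losses.** In any profile, assign to the gap $g_i$ the exponent
$$e_i=\begin{cases}\Omega&\text{if it separates two twins of one pair at the same site},\\ w_v&\text{if it separates any other two MNOs at the same site }v,\\ 0&\text{otherwise},\end{cases}$$
and put $e_0=0$. Then $g_i/\varepsilon^{e_i}\in[1/B,B]$ for $1\le i\le N$. By Theorem 1, $W_i$ is within a factor $(CB^4)^N$ of $\varepsilon^{L_i}$, where
$$L_i=\max\{e_{i-1},e_i\}+2\sum_{j<i}(e_{j-1}-e_j)^+.$$
These losses are integers. Consequently:

(∗) If an MNO has a smaller loss at one profile than at another, its profit at the first is more than $\alpha$ times its profit at the second.

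Let $z_v$ be the sum of $(e_{j-1}-e_j)^+$ over the MNOs $j$ at site $v$. It is nonnegative and depends only on who occupies $v$. Call a twin pair *united* if its members choose alike, and *split* otherwise.

- If $v$ holds no united pair, it holds at most two MNOs. Then $z_v=w_v$ if it holds two, and $z_v=0$ otherwise. Each occupant has loss $z_v+2\sum_{v'>v}z_{v'}$.
- A member of a united pair at $v$ has loss at least $\Omega+2\sum_{v'>v}z_{v'}$.

A split pair places one MNO on an end site, where it acts as the post. The other MNO stands alone just outside the ladder. So when all pairs are split, the players' losses are exactly those of Definition 1, and every loss is below $\Omega$.

**Part 1.** By (∗), no MNO can lower its loss at an $\alpha$-equilibrium. It suffices to show that all pairs are split.

Suppose both members of some pair stay, and take such a pair with the highest home $u$. If one member adopts, then $u^+$ holds no united pair. That member's loss becomes at most $w_{u^+}+2\sum_{v>u^+}z_v$, which is a strict decrease. So there is no such pair.

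Now suppose both members of some pair adopt, and take such a pair with the lowest home $u$. If one member stays, then no site in $[u,u^+]$ holds a united pair. That member's loss becomes at most $\Omega-1+2\sum_{v>u^+}z_v$, again a strict decrease.

**Part 2.** Split all pairs arbitrarily. A deviating twin raises its loss to at least $\Omega$. A deviating player raises its loss by hypothesis. Now apply (∗).

**Part 3.** Let the two members of each pair move consecutively. We claim that if all earlier pairs are split, then the current pair and all later pairs split in any SPE. Use backward induction over the pairs. If the second twin splits its pair, all later pairs split and its loss is below $\Omega$. Otherwise its loss is at least $\Omega$. By (∗), it splits the pair.

Play therefore reaches a subgame whose losses are those of the ladder game. By (∗), no player can lower its loss by deviating at any history of that subgame. ∎

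## Appendix C: Proof of Theorem 3

Start with a 3SAT formula with $s$ clauses. Following [17], give each occurrence of a variable its own copy, and link the copies by a cycle of implications. After negating copies where necessary, each variable occurs twice positively and once negatively. Each clause has at most three literals, and the size is $O(s)$.

**Construction.** Assign distinct layers $2,4,6,\dots$ to the variables and then to the clauses. We call these layers *stations*.

For each occurrence of a literal, create a ladder from its variable's station to its clause's station. The bottom weight is 1 for a positive occurrence and 2 for a negative one. Within each clause, the top weights are $3,9,27$ in increasing column order, using as many as needed.

Each station has a *capacity* $r$. It is 2 for a variable, and one less than the sum of the top weights for a clause. Let $Y$ be the total load on the ends of occurrence ladders in the station. Always $Y\le r+2$.

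For the station in layer $k$, add two one-player ladders on layers $k$ and $k+1$:

- Player $P$ has bottom weight 1 and top weight $2r+6$. Its column precedes all occurrence columns.
- Player $Q$ has bottom weight 2 and top weight 3. Its column follows all occurrence columns.

Let $\Sigma$ be the total weight of all end sites, and put $\Lambda=2\Sigma+1$. Every interior site in layer $k$ receives weight $k\Lambda$.

Suppose no interior site is crowded. Then $P$'s window has load $Y+2\cdot\mathbf 1[Q\text{ stays}]$, and $Q$'s window has load $(2r+6)\mathbf 1[P\text{ adopts}]$. Writing $\Delta=L(\text{stay})-L(\text{adopt})$, equation (3) gives
$$\Delta_P=2(Y-r)-1-4\cdot\mathbf 1[Q\text{ adopts}],\qquad \Delta_Q=(4r+12)\mathbf 1[P\text{ adopts}]-1.\tag{6}$$

**An equilibrium gives a satisfying assignment.** Consider a pure equilibrium of the ladder game. Suppose an interior site is crowded, and take the lowest one, in layer $k$. The player who adopted into it has local loss $k\Lambda$. By staying it would have local loss at most $(k-1)\Lambda+2\Sigma<k\Lambda$. Hence no interior site is crowded, and (6) applies.

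By (6), $Q$ copies $P$. They cannot both adopt, because $Y\le r+2$ would then give $\Delta_P<0$. So both stay, which requires $Y\le r$ at every station.

Each clause therefore has an occurrence whose top is uncrowded, meaning that its top player stays. Since no interior site is crowded, all players on that ladder stay, and its bottom is crowded. The capacity of a variable prevents a positive and a negative occurrence from both having crowded bottoms. Thus the selected literals can all be made true.

**A satisfying assignment gives a strict equilibrium.** Let the players on true occurrences stay and those on false occurrences adopt. Let every $P$ and $Q$ stay. No interior site is crowded and all capacities are respected, so (6) shows that $P$ and $Q$ strictly prefer staying. Four cases remain.

- *Top player of a staying ladder.* The only possible loads in its window are $P$'s home and the earlier tops of its clause. So $S$ is at most $1$, $4$ or $13$, respectively, and $2S$ is below its top weight $3$, $9$ or $27$. Its home is uncrowded.
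- *Other players of a staying ladder.* The local loss is at most $2\Sigma$. Adopting would make it at least $\Lambda$.
- *Bottom player of an adopting ladder.* The local loss is 0. Staying would make it at least 1.
- *Other players of an adopting ladder.* The local loss is at most $\Sigma$. Staying would make it at least $\Lambda$.

**Conclusion.** Apply Theorem 2 with $\alpha=2^N$. Satisfiable formulas give markets of the first kind, and unsatisfiable formulas give markets of the second kind.

There are $O(s)$ layers and columns, so $N=O(s^2)$, $K=O(s)$ and $\ell=s^{O(1)}$. ETH excludes time $2^{o(s)}$ for 3SAT with $s$ clauses [18], which gives the stated lower bound. For uniform valuations, (2) lets us check a profile in polynomial time, so the problem is in NP. ∎

## Appendix D: Proof of Theorem 4

We reduce from the truth of $\exists X_1\forall X_2\exists X_3\cdots\varphi(X_1,\dots,X_n)$, which is PSPACE-complete [19]. Build a circuit with nodes $1,\dots,s$ in topological order:

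- Nodes $1,\dots,n$ are the variables, each with one outgoing wire.
- Nodes $n+1,\dots,s-2$ are NOR gates with unrestricted fan-in and fan-out.
- Nodes $s-1$ and $s$ are sinks. Each has one incoming wire, carrying $\neg\varphi$ and $\varphi$ respectively.

**Construction.** Place node $j$ in layer $k_j=5(s+1-j)$. Put $K_0=k_1+4$ and $b=4n+1$. We use three kinds of ladder.

- *Markers.* Each layer $1,\dots,k_1$ has a marker of weight $b$.
- *Wires.* A wire from node $i$ to node $j$ becomes a ladder from layer $k_j$ up to layer $k_i$. Its top weight is $2b$ if $i$ is a variable and $3b$ otherwise. Its interior weights are $9\Lambda$. Its bottom weight is $b$ at a gate, $\Lambda$ at sink $s-1$, and $3\Lambda$ at sink $s$. The two bottom sites at the sinks are called *triggers*.
- *Feedback ladders.* For $1\le i\le n$, feedback ladder $i$ starts in the layer of sink $s-1$ if $i$ is odd, and of sink $s$ if $i$ is even. It ends in layer $k_i+3$. Its trigger is the trigger of that sink, whose weight we call $\tau$. Its bottom weight is 1 and its interior weight in layer $k$ is $\tau-k$. Its top weight is 1 for $i=1$ and 2 otherwise.

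Here $\Lambda=2\Sigma+K_0+1$, where $\Sigma$ is the total weight of all end sites, including markers, other than the two triggers.

Markers and feedback ladders take the first columns, in increasing order of their top layers. A feedback ladder precedes the marker of its top layer. The wires follow, in order of their source nodes. This arrangement has two consequences.

(a) Every wire player's window contains exactly one marker.

(b) The window of a feedback ladder's top player contains no marker and no other end site.

The wire players move first, in decreasing order of home. The feedback players follow, also in decreasing order of home.

**Intended play.** The top player of a variable's wire is called a *chooser* and may do either. A history is *obedient* if all other moves follow these rules:

- The top player of a wire leaving a gate stays exactly when no wire entering that gate has a crowded bottom.
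- Every wire player below the top copies the player just above it.
- A feedback player adopts exactly when its trigger is crowded.

In an obedient play, no interior site is crowded. If staying is read as the value 1, the wires evaluate the circuit on the choosers' values.

We show by backward induction that every SPE continues obediently after every obedient history.

**Step 1: feedback players.** When a feedback player moves, its term $Z$ in (3) is already fixed. It therefore compares local losses.

Suppose its trigger is crowded. We claim that every player on its ladder adopts, whatever the earlier feedback players did. The bottom player has the trigger in its window, so staying costs at least $2\tau$ and adopting costs less than $\tau$. If a higher player stays at $u$, then by induction up the ladder the player below it later adopts. Staying thus costs at least $w_u>w_{u^+}$, and the player adopts.

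Suppose its trigger is uncrowded and the history is obedient. Its target is occupied, so adopting costs $w_{u^+}$. If it stays, the continuation is obedient. For the top player, staying then costs $0$, by (b). For any other player, staying costs at most $2\Sigma$ when $\tau=\Lambda$, since the other trigger lies below its ladder. It costs at most $2\Sigma+2\Lambda$ when $\tau=3\Lambda$. Both bounds are less than $\tau-K_0\le w_{u^+}$, so the player stays.

**Step 2: wire players other than choosers.** Let $Z'$ be the part of $Z$ that comes from markers and wires. It is fixed when the player moves. In an obedient play, each feedback ladder has exactly one crowded site, of weight at most 2. These sites add at most $4n<b$ to any loss.

The table bounds $L-Z'$. Its last column counts only markers and sites already known to be crowded after the move, so it holds for every continuation.

| Situation | Obedient move | Other move |
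|---|---|---|
| The player above adopted | adopt: $\le4n$ | stay: $\ge2b$ |
| The player above stayed | stay: $\le2\Sigma+8\Lambda$ | adopt: $\ge9\Lambda$ |
| Top player, some input crowded | adopt: $\le3b+4n$ | stay: $\ge4b$ |
| Top player, no input crowded | stay: $\le2b+4n$ | adopt: $\ge3b$ |

The first row uses (a). In the last two rows, the window contains the marker and the bottoms of all the gate's inputs, by the column order. Its only other end sites are tops of other wires leaving the same gate. In the last row these are uncrowded under obedient play.

In each row the obedient move is strictly better. This completes the induction.

**Step 3: choosers.** Both moves of chooser $i$ lead to obedient play, and its window has load exactly $b$. Its local loss is therefore $2b$ after either move. Its total loss is $Z'+2b+2F_i$, where $F_i$ is the load on the tops of feedback ladders $1,\dots,i$:
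$$F_i=\begin{cases}2\lceil i/2\rceil-1&\text{if }\varphi\text{ is false},\\ 2\lfloor i/2\rfloor&\text{if }\varphi\text{ is true}.\end{cases}$$

So odd choosers strictly prefer $\varphi$ to be true, and even choosers strictly prefer it to be false. They move in the order $1,\dots,n$. By backward induction, the value of $\varphi$ in every SPE equals the truth value of the quantified formula. Hence the top player of feedback ladder 1 adopts exactly when that formula is false.

**Step 4: the market.** Apply Theorem 2(3) with $\alpha=1$. The player just identified has its home in layer $k_1+2$. Only the two twins at the top of its ladder have higher homes, so it has the third-highest QoS.

In equilibrium those twins occupy layers $k_1+4$ and $k_1+3$. The player occupies layer $k_1+3$ or $k_1+2$ and has the third-highest quality. All three lie in one column, with offsets within $2\varepsilon$ of one another. Therefore
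$$g_1-g_2=q_1-2q_2+q_3\ge\gamma^{k_1+2}\big[(\gamma-1)^2-2\varepsilon(\gamma^2+1)\big]\ge0,$$
because $\varepsilon\le B^{-4}\le(\gamma-1)^2/(64\gamma^2)$. Theorem 1 now gives $D_3\ge(6\lambda^2)^{-3}$.

For uniform valuations with the stated tie rule, depth-first backward induction using (2) needs only polynomial space. ∎

## Appendix E: Proof of Theorem 5

We may assume that $\delta$ is a power of $1/2$. Call the $2N$ possible qualities *positions*, and divide them into the layers $[\gamma^k\rho_{\min},\gamma^{k+1}\rho_{\min})$. Let $G$ be the graph that joins consecutive positions and also joins the two positions of each MNO.

**Width of $G$.** Draw position $q$ at radius $q$ and angle $2\pi\log_\gamma(q/\rho_{\min})$. Consecutive positions are joined along a spiral. The two positions of an MNO are joined by a radial segment between successive turns. So $G$ is planar, and recursive use of the planar separator theorem [20] gives a tree decomposition of width $O(\sqrt N)$ in polynomial time.

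Alternatively, list the positions by angle modulo $2\pi$, breaking ties by radius. A cut in this list is crossed by at most one spiral edge within each layer, by $O(K)$ spiral edges between layers, and by at most one radial edge. This gives a decomposition of width $O(K)$.

**Labels.** The *summary* of an interval records its highest and lowest occupied positions and the product of the matrices $A(g)$ over the gaps between its occupied positions, from top to bottom. An unoccupied interval has an empty summary.

Label each position $v$ with a bit that says whether it is occupied, and with four summaries: of everything strictly below $v$, of everything strictly above $v$, and of the parts of these two intervals in $v$'s layer.

Each summary is either empty or obtained from the label of a neighboring position by at most one matrix multiplication. After each multiplication, round every nonzero entry down to a power of $1+\mu$, where $\mu=\delta/(64N)$. Impose these rounded recurrences as constraints on the spiral edges, starting from empty summaries at the ends of the line and of each layer. The occupancy bits then determine all labels.

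All matrices are nonnegative. Each recorded entry therefore lies between $(1+\mu)^{-N}$ times its true value and its true value. Nonzero entries lie between $2^{-O(N\ell)}$ and $2^{O(N\ell)}$, so there are $(\ell/\delta)^{O(1)}$ possible labels.

**Incentive constraints.** Consider an MNO with positions $v$ and $\gamma v$. Its rivals lie in four disjoint intervals: below $v$, above $v$ in its layer, below $\gamma v$ in the next layer, and above $\gamma v$. The labels of $v$ and $\gamma v$ contain all four summaries.

Under either mechanism, the numerator and denominator of the markup in (2) are entries of products of at most four summary matrices and some exactly known nonnegative matrices. The two adjacent gaps are also known exactly. The two labels thus give estimates of both of the MNO's profits, each within a factor $(1+\mu)^{8N}$.

On the MNO's radial edge, require that exactly one of its positions is occupied. Require also that its estimated profit after switching is at most $(1+\mu)^{16N}$ times its estimated current profit.

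Every pure equilibrium satisfies all the constraints. Conversely, at any solution, switching multiplies a true profit by at most
$$(1+\mu)^{32N}\le e^{\delta/2}\le1+\delta.$$

A system of constraints on the edges of a graph, with $d$ labels per vertex and a tree decomposition of width $w$, can be solved in time $d^{O(w)}$ times a polynomial [21]. Using the narrower of the two decompositions gives the stated running time. ∎
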